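\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\nmse}{nMSE}

\begin{document}
\title{Channel Identity in Shuffled Sparse Signals:\\ A Phase Transition in the Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When samples are shuffled across channels, the identity of each channel must be carried from one instant to the next. In noise, every stretch of the recording has some chance of breaking this chain. We ask whether the channels can nevertheless be told apart over an arbitrarily long recording at a fixed signal-to-noise ratio. For spike trains with Gaussian weights, the answer depends on the tail of the sampling kernel. If the kernel decays slightly faster than $1/t$, then at every positive noise level no estimator of the differences between channels is asymptotically better than zero. The ideal low-pass kernel decays exactly like $1/t$, and for it we prove a phase transition. In strong noise the channel identities are again lost. Below a noise level that does not depend on the length of the recording, all $M$ channels can be recovered with small error, up to one global renaming. This holds for arbitrary shuffles and unknown off-grid spike locations, provided that the gaps within each channel are bounded and exceed $2M$ samples. Spikes in different channels need not be separated.
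\end{abstract}

\section{Introduction}
\IEEEPARstart{K}{oka}, Tsakiris, Muma and B\'ejar Haro \cite{koka} introduced the problem of reconstructing $M$ low-pass filtered streams of Diracs whose samples are permuted across the channels at every instant. Their motivation was the imaging of moving neurons. They proved that sufficiently many noiseless samples determine the channels up to a renaming, and they tested a two-channel estimator on short noisy records.

A long recording raises a different question. Suppose that the firing rate, the sampling rate and the noise level are fixed, while the number $N$ of samples grows. \emph{Can a channel at the end of the recording still be matched to the same channel at the beginning?} The natural guess is no. Bursts of noise occur at a positive rate, and a single undetected exchange of two channels corrupts everything after it.

The guess is correct for localized kernels, but it is wrong for the kernel used in \cite{koka}. Through an ideal low-pass (LP) filter, a spike leaves energy of order $r^{-2}$ in a sample at distance $r$. The energy that crosses a given instant from spikes within distance $L$ is therefore of order $\log L$. This suggests that an exchange at that instant is overlooked with probability $L^{-a}$, where $a$ grows with the signal-to-noise ratio (SNR). There are only about $L$ places to put the exchange, so a transition is plausible. We prove that it occurs.

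\paragraph*{Main Contributions}
(i) For kernels with an envelope $\Phi$ satisfying $\sum_j j\,\Phi(j)^2<\infty$, we show that channel identity is lost at every finite SNR. The same holds for the ideal LP kernel at low SNR (Theorem~\ref{thm:loss}).
(ii) For the ideal LP kernel and noise level $\sigma\le\sigma_0$, we construct an estimator whose normalized mean squared error is at most $\sigma^\theta$. Here $\sigma_0,\theta>0$ do not depend on $N$, the number of channels is arbitrary, and the supports are unknown (Theorem~\ref{thm:main}).
(iii) We deduce that the critical noise level of the ideal LP kernel is positive and finite (Corollary~\ref{cor}).

\paragraph*{Organization}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. The impossibility results are proved in Section~\ref{sec:loss}. Section~\ref{sec:est} constructs and analyzes the estimator, and Section~\ref{sec:concl} concludes.

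\paragraph*{Notation}
Bold letters collect the channels, as in $\bm x(n)=(x_1(n),\dots,x_M(n))^\top$. The symmetric group $S_M$ acts on such vectors by permuting entries. A function $\tau$ with values in $S_M$ acts pointwise, so $(\tau\bm x)(n)=\tau(n)\bm x(n)$. We write $|t|_N$ for the distance from $t$ to $N\mathbb Z$, $\|\cdot\|$ for the Euclidean or $L^2$ norm, and $\langle\cdot,\cdot\rangle$ for the real inner product. The positive constants $c,C$ may change from line to line and never depend on $N$ or $\sigma$.

\section{Related Work}\label{sec:related}
\paragraph*{Cross-Channel Unlabeled Sensing}
The model of \cite{koka} is a structured form of unlabeled sensing \cite{uhv}. Its uniqueness theorem was extended to unions of subspaces in \cite{koka2}, where the required number of samples is $2MK$ for disjoint supports of size $K$. For a common subspace, the problem amounts to recovering a point set from sorted projections. In that setting injectivity implies a bi-Lipschitz bound \cite{bhs}. Distortion estimates for suitably chosen projections are given in \cite{dym}, and recent sample counts in \cite{ls}. Noisy recovery with Gaussian sensing matrices was studied in \cite{ahss}. To our knowledge, no noise guarantee was known for shuffled streams of Diracs that is uniform in the length of the recording.

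\paragraph*{Sign Retrieval}
For two channels, a shuffle hides the sign of their difference. Worst-case recovery from magnitudes is unstable in infinite dimension, and stability can deteriorate exponentially along subspaces of bandlimited functions \cite{ccd,ag}. Guarantees under bounded noise in shift-invariant spaces appear in \cite{ccsw}. Our results concern random weights and Gaussian noise.

\paragraph*{Long-Range Order in One Dimension}
Our guiding analogy is the Ising chain. Bounded interaction energy across a cut prevents order \cite{blp}, whereas inverse-square interactions produce a phase transition \cite{thouless,fs}. The same transition occurs in percolation \cite{ns,an,dgt}. We take the comparison of energy with entropy, and the merging of blocks, from these works. Multiscale estimation of group elements from independent pairwise observations is developed in \cite{amm}, and our choice of scales follows multiscale analysis as in \cite{vdk}. Our problem has no pairwise observations and no independent blocks: every sample depends on every spike, and the same samples are reused at all scales. We control this dependence with an inequality of Chen, Dafnis and Paouris \cite{cdp}. The lower bounds use the second moment method for Gaussian mixtures \cite{is}.

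\section{Shuffled Sparse Signals at Fixed SNR}\label{sec:model}
\subsection{Sparse Signal Model}
Fix $M\ge2$ and let $N$ be odd. We measure time in samples, so one period is $\mathbb T=\mathbb R/N\mathbb Z$. For a real $N$-periodic kernel $\varphi$ and supports $\mathcal T_m=\{t_{mk}\}_k\subset[0,N)$, let
\begin{equation}\label{eq:model}
x_m(n)=\sum_k a_{mk}\,\varphi(n-t_{mk}),\qquad \tilde x_m(n)=x_m(n)+\sigma\nu_m(n),\qquad 0\le n<N,
\end{equation}
extended periodically. The $\nu_m(n)$ are independent standard Gaussians, independent of the weights. We observe $\mathcal Y$, the sequence of multisets $\{\tilde x_1(n),\dots,\tilde x_M(n)\}$. An estimator based on $\mathcal Y$ works for every shuffle, even one that depends on the data. Conversely, independent uniform shuffles reveal nothing beyond $\mathcal Y$.

The ideal LP kernel is
\begin{equation}\label{eq:lp}
\varphi(t)=\frac1N\sum_{|q|<N/2}e^{2\pi\ii qt/N}=\frac{\sin\pi t}{N\sin(\pi t/N)} .
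\end{equation}
It satisfies $|\varphi(t)|\le\min\{1,1/(2|t|_N)\}$ and $\sum_{n=0}^{N-1}\varphi(n-t)^2=1$. The matrix $\bm E=(\varphi(n-t_k))_{n,k}$ is the sensing matrix of \cite{koka}, up to row and column factors. We use the large sieve inequality \cite{mont}: if the $t_k$ are $1$-separated in $\mathbb T$ and $q$ runs over $N$ consecutive integers, then for all complex $a_k$,
\begin{equation}\label{eq:sieve}
\sum_q\Big|\sum_k a_ke^{-2\pi\ii qt_k/N}\Big|^2\le 2N\sum_k|a_k|^2 .
\end{equation}
In particular $\|\bm E\|_{\rm op}\le\sqrt2$.

As in \cite{koka}, errors are measured after one global renaming:
\[
\nmse(\hat{\bm x},\bm x)=\E\min_{g\in S_M}\|g\hat{\bm x}-\bm x\|^2\big/\,\E\|\bm x\|^2 .
\]
The channel average is not affected by shuffling. What is at stake is the \emph{contrast} $\bm x^\circ$, with entries $x_m^\circ=x_m-\frac1M\sum_{m'}x_{m'}$.

\begin{definition}[\textbf{Admissible Signal}]\label{def:adm}
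Fix $D>2M$, $D'\ge D+2$ and $0<\delta\le1/2$. A signal \eqref{eq:model} with kernel \eqref{eq:lp} is admissible if its weights are independent standard Gaussians and each deterministic support $\mathcal T_m$ has two properties: its cyclic gaps lie in $[D,D']$, and its distance from $\mathbb Z$ is at least $\delta$.
\end{definition}

The bound $D>2M$ is a local version of the count in \cite{koka2}, and $D'$ keeps the firing rate positive. The margin $\delta$ is a uniform version of the off-grid hypothesis in \cite{koka}. A spike on the grid affects only one sample. No relation between different supports is assumed.

\subsection{An Analytic Parity Check}
For an admissible signal, put $\psi(z)=\frac{\pi/N}{\sin(\pi z/N)}$ and $b_{mk}=-\sin(\pi t_{mk})/\pi$, and define
\[
u_m(z)=\sum_k a_{mk}b_{mk}\,\psi(z-t_{mk}),\qquad w_m(n)=\int_n^{n+1}u_m(t+\ii)\,dt .
\]
Then $u_m(n)=(-1)^nx_m(n)$ for all integers $n$. We have $c\le|b_{mk}|\le1$ and $|\psi(z)|\le C/|z|_N$. Hence $\E|u_m(z)|^2\le C$ whenever $z$ is at distance at least $\delta/2$ from the poles, which are all real.

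\begin{lemma}\label{lem:parity}
Let $h_r(t)=r^{3/2}(t+\ii r)^{-2}$ for $r>0$.
\begin{enumerate}
\item[(a)] $\int_{\mathbb R}h_r(t-s)\,u_m(t+\ii)\,dt=0$ for every real $s$.
\item[(b)] If $f$ is supported in an interval of length $N$, then $\E|\int f(t)u_m(t+\ii)\,dt|^2\le C\|f\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The integrand in (a) is holomorphic and $O(|t|^{-2})$ in the upper half-plane, so Cauchy's theorem applies. For (b), expand
\[
\psi(z)=-\frac{2\pi\ii}{N}\sum_{q\ge0}e^{\pi\ii(2q+1)z/N},\qquad\operatorname{Im}z>0 .
\]
Use Parseval's identity, and apply \eqref{eq:sieve} to successive runs of $N$ frequencies. For arbitrary complex weights this gives $\int|u_m(t+\ii)|^2dt\le C\sum_k|a_{mk}|^2$ over the interval. So the integral in (b) is a linear form in the weights of norm at most $C\|f\|$.
\end{proof}

A correctly labeled channel satisfies (a) at every scale $r$. We will see that a signal which changes channel at $s$ violates (a) by an amount of order one at every scale.

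\section{Loss of Channel Identity}\label{sec:loss}
In this section we use the following model, in which the observer may know the locations.

\begin{definition}[\textbf{Exchangeable Signal}]
Let $\{t_k\}$ be $1$-separated in $\mathbb T$. A signal \eqref{eq:model} is exchangeable if $t_{mk}=t_k$ and $a_{mk}=s_{mk}\xi_{mk}$. Here the $\xi_{mk}$ are standard Gaussians, each pattern $\bm s_k\in\{0,1\}^M$ has an $S_M$-invariant law, and all $\xi_{mk}$ and $\bm s_k$ are independent.
\end{definition}

This includes a common support. It also includes disjoint supports, obtained by giving each spike to a random channel. Assume that $|\varphi(t)|\le\Phi(|t|_N)$ for a nonincreasing $\Phi$ that does not depend on $N$. We consider two regimes:
\begin{itemize}
\item[(F)] \emph{Fast decay:} $\sum_{j\ge0}(1+j)\Phi(j)^2<\infty$, and $\sigma>0$ is arbitrary.
\item[(L)] \emph{Low SNR:} $\varphi$ is \eqref{eq:lp}, $\Phi(t)=\min\{1,1/(2t)\}$, and $\sigma\ge\sigma_1$ for a sufficiently large $\sigma_1=\sigma_1(M)$.
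\end{itemize}
Regime (F) covers Gaussian, spline and raised-cosine kernels. It also covers directly sampled decaying exponentials. For $\tau:\mathbb T\to S_M$, write $(\tau\bm a)_k=\tau(t_k)\bm a_k$. We first show that the channels can be renamed near a given instant almost without changing the joint law of weights and samples.

\begin{lemma}\label{lem:hidden}
Assume (F) or (L), and let $\epsilon>0$. There is $d$ such that for all $N>4d$ and all $n_0$ there is a random $\tau$, independent of $(\bm a,\tilde{\bm x})$, with these properties:
\begin{enumerate}
\item[(a)] $\tau$ is constant on $|t-n_0|_N\le1/\epsilon$ and is the identity on $|t-n_0|_N\ge d$.
\item[(b)] $\tau(n_0)$ is within $\epsilon$ of uniform in total variation.
\item[(c)] The laws of $(\tau\bm a,\tau\tilde{\bm x})$ and $(\bm a,\tilde{\bm x})$ are within $\epsilon$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
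Take $n_0=0$. Let $\bm\Delta_\tau=\tau\bm E\tau^{-1}-\bm E$, with $\bm E$ acting on each channel. Its $(n,k)$ block is $\varphi(n-t_k)(\tau(n)\tau(t_k)^{-1}-\bm I)$. By exchangeability, $(\tau\bm a,\tau\tilde{\bm x})$ has the law of $(\bm a,\tilde{\bm x}+\bm\Delta_\tau\bm a)$. With $\bm e_\tau=\bm\Delta_\tau\bm a/\sigma$, its density with respect to the law of $(\bm a,\tilde{\bm x})$ is
\[
\Lambda=\E_\tau\exp\big(\langle\bm e_\tau,\bm\nu\rangle-\|\bm e_\tau\|^2/2\big).
\]
For an independent copy $\tau'$ we have $\E\Lambda^2=\E\exp\langle\bm e_\tau,\bm e_{\tau'}\rangle$.

For an integer $p$, let $I_p=\{|t|_N\le p\}$. Let $\omega_p(n)^2$ be the sum of $\varphi(n-t_k)^2$ over those $k$ for which exactly one of $n,t_k$ lies in $I_p$. Then
\begin{equation}\label{eq:omega}
\omega_p(n)\le2\,\Omega\big(\big||n|_N-p\big|\big),\qquad\text{where }\ \Omega(s)^2=\sum_{j\ge0}\Phi(s+j)^2 .
\end{equation}

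\emph{Regime (F).} Choose $p$ uniformly in $[L,2L)$. Let $\tau$ be a uniform permutation on $I_p$ and the identity elsewhere. Since $\Omega\in\ell^2(\mathbb N)$, the products $\langle\omega_p,\omega_{p'}\rangle$ are bounded and tend to zero as $|p-p'|\to\infty$, uniformly in $N$. Therefore $\E\|\bm e_\tau\|^2\le C\sigma^{-2}$, and
\[
\E|\langle\bm e_\tau,\bm e_{\tau'}\rangle|\le C\sigma^{-2}\,\E\langle\omega_p,\omega_{p'}\rangle\longrightarrow0\qquad(L\to\infty).
\]
Restrict the average defining $\Lambda$ to $\|\bm e_\tau\|\le T$, and compute the variance of the restricted average given $\bm a$. This yields
\[
\E|\Lambda-1|\le2\,\Prob(\|\bm e_\tau\|>T)+\big(e^{T^2}\E|\langle\bm e_\tau,\bm e_{\tau'}\rangle|\big)^{1/2}.
\]
Choose $T$ large and then $L$ large.

\emph{Regime (L).} For $i=1,\dots,J$, choose $p_i$ uniformly in $[Q^i,2Q^i)$, and declare $i$ active with probability $J^{-2/3}$. Let $g_i$ be uniform if $i$ is active and the identity otherwise. All choices are independent. Let $\tau(t)$ be the ordered product of those $g_i$ with $t\in I_{p_i}$. For large $J$ and $Q$, properties (a) and (b) hold.

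The $n$th block row of $\bm\Delta_\tau$ has Frobenius norm at most $C\sum_{i\text{ active}}\omega_{p_i}(n)$. Given $\tau,\tau'$ and the patterns, $\langle\bm e_\tau,\bm e_{\tau'}\rangle$ is a quadratic form in standard Gaussians. Its matrix has operator norm at most $8\sigma^{-2}\le1/4$. Its nuclear norm is at most $\sigma^{-2}$ times the sum, over $n$, of the products of the two row norms. Since $(1-2\lambda)^{-1/2}\le e^{2|\lambda|}$ for $|\lambda|\le1/4$,
\begin{equation}\label{eq:chi}
\E\Lambda^2\le\E\exp\Big(C\sigma^{-2}\sum_{i,i'}\langle\omega_{p_i},\omega_{p'_{i'}}\rangle\Big),
\end{equation}
where $i$ is active for $\tau$ and $i'$ is active for $\tau'$.

Here $\Omega(s)^2\le C/(1+s)$. Also $\omega_p(n)^2\le Cp/|n|_N^2$ for $|n|_N\ge2p$, because $I_p$ contains at most $2p+1$ spikes. Summing over $n$, for $p\in[L,2L)$ and $p'\in[L',2L')$ we obtain
\[
\langle\omega_p,\omega_{p'}\rangle\le
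\begin{cases}
C\log\big(eL/(1+|p-p'|)\big),&L'=L,\\
C\sqrt{L/L'}\,\log(L'/L),&L'\ge8L .
\end{cases}
\]
For fixed $J$, the terms of \eqref{eq:chi} with $i\ne i'$ thus vanish as $Q\to\infty$. If $\sigma_1$ is large, a term with $i=i'$ has exponential moment at most $\E(eL/(1+|p-p'|))^{1/2}\le C$. Such a term is present with probability $J^{-4/3}$. Hence
\[
\limsup_{Q\to\infty}\E\Lambda^2\le(1+CJ^{-4/3})^J,
\]
which tends to $1$ as $J\to\infty$. This proves (c).
\end{proof}

\begin{theorem}[\textbf{Loss of Channel Identity}]\label{thm:loss}
Consider exchangeable signals in regime (F) or (L), with $\sigma$ fixed. Then, uniformly over all possibly randomized estimators $\hat{\bm x}$ based on $\mathcal Y$,
\[
\E\min_{g\in S_M}\|g\hat{\bm x}-\bm x^\circ\|^2\ge\E\|\bm x^\circ\|^2-o(N)\qquad(N\to\infty).
\]
\end{theorem}
\begin{proof}
View $\bm x^\circ$ as a vector in $\mathbb R^{MN}$, and let $\bm\Gamma=\E[\bm x^\circ\bm x^{\circ\top}\mid\mathcal Y]$. Take $\epsilon,d,\tau$ from Lemma~\ref{lem:hidden}. Let $f$ be the entry of $\bm\Gamma$ indexed by $(m,n_0)$ and $(m',n_1)$, where $|n_1-n_0|_N\ge d+1/\epsilon$. Then
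\[
\E f^2=\E[f\,x^\circ_m(n_0)\,x^\circ_{m'}(n_1)],
\]
and all three factors have bounded moments of every order.

Replace $(\bm a,\tilde{\bm x})$ by $(\tau\bm a,\tau\tilde{\bm x})$. By (c) and Cauchy--Schwarz, the expectation changes by at most $C\sqrt\epsilon$. The replacement leaves $\mathcal Y$, and hence $f$, unchanged. By (a), it turns $\bm x^\circ(n_0)$ into $\tau(n_0)\bm x^\circ(n_0)$ and fixes $\bm x^\circ(n_1)$, up to errors of $L^4$ norm at most $C\Omega(1/\epsilon)$. A uniform permutation averages a contrast to zero. So (b) gives $\E f^2\le C\sqrt\epsilon+C\Omega(1/\epsilon)$. Since $\epsilon$ is arbitrary, $\E\|\bm\Gamma\|_F^2=o(N^2)$.

Let $\bm v$ be a unit vector parallel to $\hat{\bm x}$. Then $\|g\hat{\bm x}-\bm x^\circ\|^2\ge\|\bm x^\circ\|^2-\langle g\bm v,\bm x^\circ\rangle^2$. Conditioning on $\mathcal Y$ gives $\E\max_g\langle g\bm v,\bm x^\circ\rangle^2\le M!\,\E\|\bm\Gamma\|_F=o(N)$.
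\end{proof}

\section{Proposed Two-Step Estimation Approach}\label{sec:est}
We now turn to admissible signals at high SNR. Step~1 estimates $\bm u$ near each sample, up to a local renaming. Step~2 makes these renamings consistent, using Lemma~\ref{lem:parity}(a) to find and repair exchanges.

Throughout this section, constants depend only on $M,D,D',\delta$. The noise level $\sigma$ is sufficiently small in terms of these, and $N\ge1/\sigma$. The symbol $o(\cdot)$ refers to $\sigma\to0$, uniformly in all other variables. Ties are broken by fixed orderings. We set
\[
\ell=\lfloor\tfrac18\log(1/\sigma)\rfloor,\qquad L_0=\lceil1/\sigma\rceil,\qquad L_{j+1}=L_j^{40},\qquad A=160,\qquad R=2A .
\]

\subsection{Step 1 -- Local Unshuffling}
\begin{definition}[\textbf{Tame Function}]
A function $f$ is tame at $n\in\mathbb Z$ if it is meromorphic near the disc $|z-n|\le\ell$ and satisfies $|f|\le\ell$ on the boundary circle, and if its poles in the disc are simple, real, $D$-separated and at distance at least $\delta$ from $\mathbb Z$.
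\end{definition}

For $\rho\in(0,1)$, let $\mathcal K_n$ consist of the integers within $\rho\ell$ of $n$ together with the segment $[n,n+1]+\ii$. The next lemma is a stable form of the pigeonhole argument in \cite[Theorem~1]{koka}.

\begin{lemma}\label{lem:pigeon}
There are $\rho\in(0,1)$ and $\theta\in(0,1/9]$ with the following property. Let $f,f_1,\dots,f_M$ be tame at $n$, and suppose that $\min_m|f(n')-f_m(n')|\le e^{-7\ell}$ at all integers $n'$ with $|n'-n|<\ell$. Then $|f-f_m|\le\sigma^\theta$ on $\mathcal K_n$ for some $m$. Moreover, every function tame at $n$ is bounded by $L_0$ on $\mathcal K_n$.
\end{lemma}
\begin{proof}
Take $n=0$. For real $|s|<\ell$, the Blaschke factor $\beta_s(z)=\ell(z-s)/(\ell^2-sz)$ has modulus one on $|z|=\ell$. For $|z|\le\rho\ell$ it satisfies
\[
\frac{|z-s|}{(1+\rho)\ell}\le|\beta_s(z)|\le\frac{|s|/\ell+\rho}{1-\rho}.
\]
Put $y=(1+\rho)\ell/D$, and let $z\in\mathcal K_0$. On either side of $\operatorname{Re}z$, the successive poles of a tame function are at distances at least $\delta,D,2D,\dots$ from $z$. Since $k!/y^k\ge e^{-y}$, the product $B_f$ of the $\beta_s$ over the poles of $f$ satisfies
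\begin{equation}\label{eq:blaschke}
|B_f(z)|\ge\big(\delta/(2\ell)\big)^2e^{-2y}.
\end{equation}
The maximum principle gives $|fB_f|\le\ell$. As $D>4$, it follows that $|f|\le e^\ell\le L_0$ on $\mathcal K_0$.

Let $\gamma=-\int_0^1\log\frac{v+\rho}{1-\rho}\,dv$, so that $\gamma\le1$ and $\gamma\to1$ as $\rho\to0$. Since $D>2M$, we can fix $\rho$ with $\gamma/M>2(1+\rho)/D$. Partition the integers of $(-\ell,\ell)$ into sets $Z_m$ according to the minimizing index. The upper bounds for $|\beta_s|$ over all these integers have product $e^{-2\gamma\ell+o(\ell)}$. Hence, for some $m$,
\[
\prod_{s\in Z_m}|\beta_s|\le e^{-2\gamma\ell/M+o(\ell)}\quad\text{on }\mathcal K_0 .
\]
The holomorphic function $F=(f-f_m)B_fB_{f_m}$ is bounded by $2\ell$ on the disc and by $e^{-7\ell}$ on $Z_m$. Let $P$ be its Lagrange interpolant on $Z_m$, and let $k=|Z_m|$. The nodes are distinct integers, so on the disc
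\[
|P|\le e^{-7\ell}\sum_{i=0}^{k-1}\frac{(2\ell)^{k-1}}{i!\,(k-1-i)!}=e^{-7\ell}\frac{(4\ell)^{k-1}}{(k-1)!}\le e^{-3\ell}.
\]
The maximum principle now gives $|F-P|\le(2\ell+1)\prod_{s\in Z_m}|\beta_s|$. Together with \eqref{eq:blaschke}, this yields
\[
|f-f_m|\le e^{4y-2\gamma\ell/M+o(\ell)}\le e^{-c_0\ell}\quad\text{on }\mathcal K_0
\]
for some $c_0\in(0,1]$. Take $\theta=c_0/9$.
\end{proof}

\paragraph*{Local estimator}
The value vectors $(f(n'))_{|n'|<\ell}$ of functions tame at $0$ form a bounded set, because $|fB_f|\le\ell$ and each factor of $B_f(n')$ has modulus at least $\delta/(2\ell)$. Fix a finite family of tame functions whose value vectors form a $\sigma$-net of this set in the maximum norm.

At sample $n$, search for $M$ members of the family, translated to $n$, that fit the data. This means that at every $n'$ with $|n'-n|<\ell$, their values match the multiset $\{(-1)^{n'}\tilde x_m(n')\}_m$ in some order, to within $2\sigma\ell$. Let $\hat{\bm u}^n$ be the first tuple that fits, or zero if there is none. We make this rule odd in the data by multiplying both its input and its output by the sign of $\sum_m\tilde x_m(n)$. Set
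\[
\hat{\bm x}_0(n)=(-1)^n\operatorname{Re}\hat{\bm u}^n(n),\qquad\hat{\bm w}_0(n)=\int_n^{n+1}\hat{\bm u}^n(t+\ii)\,dt .
\]
All their entries are bounded by $L_0$.

Let $\|\cdot\|_{(n)}$ be the maximum modulus over the channels and the integers within $\rho\ell/2$ of $n$. The \emph{link} from $n$ to $n+1$ is the $\lambda\in S_M$ that minimizes $\|\hat{\bm u}^n-\lambda\hat{\bm u}^{n+1}\|_{(n)}$. For the analysis only, let $\tilde{\bm u}(n')=(-1)^{n'}\tilde{\bm x}(n')$, and let the \emph{frame} $g_0(n)$ be the $g$ that minimizes $\|g\hat{\bm u}^n-\tilde{\bm u}\|_{(n)}$. The link is \emph{correct} if it equals $g_0(n)^{-1}g_0(n+1)$, and \emph{wrong} otherwise.

\begin{lemma}\label{lem:local}
For each $n$, with probability at least $1-\sigma^{A+1}$, we have $\|g_0(n)\hat{\bm u}^n-\bm u\|_\infty\le\sigma^\theta$ on $\mathcal K_n$. Each link is wrong with probability at most $L_0^{-A}$.
\end{lemma}
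\begin{proof}
Consider three events: all $u_m$ are tame at $n$; all noise variables $\nu_m(n')$ with $|n'-n|<\ell$ are at most $\ell$ in modulus; and
\begin{equation}\label{eq:sep}
\|u_m-u_{m'}\|_{(n)}>5\sigma^\theta\quad\text{for all }m\ne m' .
\end{equation}
The first two fail with probability at most $C\ell e^{-c\ell^2}$. For tameness, bound the maximum of the subharmonic function $e^{c|u_m|^2}$ on the circle by $C$ times its integral over the $\delta/2$-neighborhood of the circle, and use Markov's inequality.

For \eqref{eq:sep}, fix an integer $k>(A+2)/\theta$. Choose $k$ spikes of channel $m$ within $\rho\ell/2-1$ of $n$, at mutual distances at least $2k+1$. Take the samples nearest to them. The corresponding $k\times k$ submatrix of the sensing matrix has diagonal entries at least $2/\pi$ and off-diagonal entries at most $1/(4k)$ in modulus. Its inverse thus has $\ell^\infty$ operator norm at most $3$. Given all other weights, failure of \eqref{eq:sep} for $(m,m')$ confines the $k$ chosen weights to a cube of side $30\sigma^\theta$. This has probability at most $(30\sigma^\theta)^k$.

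On the three events, a fitting tuple exists. At each integer of the window, each $u_m$ is then within $3\sigma\ell\le e^{-7\ell}$ of some entry of $\hat{\bm u}^n$. By Lemma~\ref{lem:pigeon}, it is within $\sigma^\theta$ of a single entry on all of $\mathcal K_n$. By \eqref{eq:sep}, these entries are distinct, so they define a permutation. In the definition of $g_0(n)$, this permutation has discrepancy at most $2\sigma^\theta$, and every other one has discrepancy above $3\sigma^\theta$. The same comparison identifies the link when the events hold at both $n$ and $n+1$.
\end{proof}

\subsection{Step 2 -- Merging Across Scales}
Let $J$ be the largest index with $L_J\le N$. By successive subdivision, fix nested partitions of $\{0,\dots,N-1\}$ into intervals, called \emph{blocks}. Blocks of level $0$ are single samples. Blocks of level $1\le j\le J$ have lengths in $[L_j,2L_j)$.

Suppose that we have $\hat{\bm x}_j$, $\hat{\bm w}_j$, and a link $\lambda_{BB'}$ for each pair of consecutive blocks of level $j<J$. Write $L=L_j$. Let $I$ be a block of level $j+1$, or the union of two consecutive ones. A sample $s\in I$ is \emph{inner} if it is at distance at least $L^{35}$ from both ends of $I$. For such $s$, define
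\[
\mathcal H_s\bm v=\Big(\sum_{n\in I}h_r(n-s)\,v_m(n)\Big)_{m,r},
\]
where $r$ runs over the powers of two in $[L^{20},L^{21}]$. Put $T=\eta\sqrt{\log L}$, with a constant $\eta$ fixed in Lemma~\ref{lem:merge}. We say that $\tau:I\to S_M$ has a \emph{jump} at $n$ if $\tau(n)\ne\tau(n-1)$.

\paragraph*{Merging $I$}
\begin{enumerate}
\item Chain the links. That is, let $\kappa:I\to S_M$ be constant on blocks of level $j$, equal to the identity on the first block, and such that $\kappa(B')=\kappa(B)\lambda_{BB'}$.
\item List all $\tau:I\to S_M$ with at most $R$ jumps, starting with the identity. Take the first one with $\|\mathcal H_s(\tau\kappa\hat{\bm w}_j)\|\le T$ for all inner $s$. If there is none, take the identity.
\item Return $\pi_I=\tau\kappa$.
\end{enumerate}

On each block $B$ of level $j+1$, set $\hat{\bm x}_{j+1}=\pi_B\hat{\bm x}_j$ and $\hat{\bm w}_{j+1}=\pi_B\hat{\bm w}_j$. For consecutive blocks $B,B'$, let $\alpha$ be the most frequent value of $\pi_{B\cup B'}\pi_B^{-1}$ on $B$, and let $\alpha'$ be that of $\pi_{B\cup B'}\pi_{B'}^{-1}$ on $B'$. The new link is $\lambda_{BB'}=\alpha^{-1}\alpha'$. Finally, chain the links of level $J$ over the whole record, and output $\hat{\bm x}=\kappa\hat{\bm x}_J$.

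For the analysis, let the frame $g_{j+1}$ on $B$ be the most frequent value of $g_j\pi_B^{-1}$. Call $B$ \emph{clean} if $g_j\pi_B^{-1}$ is constant on $B$. A link of level $j$ is correct if it equals $g_j(B)^{-1}g_j(B')$. Put $\bm w_j^*=g_j\hat{\bm w}_j$, so that $\bm w^*_{j+1}=\bm w^*_j$ on clean blocks.

Two properties follow from the construction. First, everything attached to a block, or to a pair of blocks, depends only on $\tilde{\bm x}$ within distance $\ell$ of it. Second, replacing $\tilde{\bm x}$ by $-\tilde{\bm x}$ almost surely leaves all permutations unchanged and negates every $\bm w_j^*$.

\subsection{Control of the Estimation Errors}
The checks $\mathcal H_s$ add up many local estimates, so we need their errors to cancel. We use the following inequality \cite[Theorem~1(i)]{cdp}. Let $G_1,\dots,G_k$ be centered jointly Gaussian vectors. Suppose that
\begin{equation}\label{eq:p}
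\Var\sum_i\xi_i\le p\sum_i\Var\xi_i\quad\text{whenever each $\xi_i$ is a real linear form in $G_i$.}
\end{equation}
Then, for all nonnegative measurable $f_i$,
\begin{equation}\label{eq:cdp}
\E\prod_if_i(G_i)\le\prod_i\big(\E f_i(G_i)^p\big)^{1/p}.
\end{equation}
For the analysis, let $\tilde{\bm w}=\bm w+\sigma\bm\zeta$, where the real and imaginary parts of the entries of $\bm\zeta$ are new independent standard Gaussians.

\begin{lemma}\label{lem:dec}
Condition \eqref{eq:p} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $p=9\sigma^{-2}$, and the $G_i$ are restrictions of $\tilde{\bm x}$ to sets that cover each sample at most three times.
\item[(b)] $p=2$, and the $G_i$ are restrictions of $\tilde{\bm x}$ to $A+1$ sets of size at most $6L$, at mutual cyclic distances at least $L^7$, where $L\ge L_0$.
\item[(c)] $p=\sigma^{-\theta}$, and $G_n=\big((\tilde{\bm x}(n'))_{|n'-n|<\ell},\,\tilde{\bm w}(n)\big)$ for $0\le n<N$.
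\end{enumerate}
\end{lemma}
\begin{proof}
The channels are independent, so we consider one and drop its index. The covariance of $\tilde x$ lies between $\sigma^2\bm I$ and $3\bm I$, which gives (a).

If $|n-n'|_N=d>0$, each spike is at distance at least $d/2$ from $n$ or from $n'$. Cauchy--Schwarz then gives $|\E\tilde x(n)\tilde x(n')|\le Cd^{-1/2}$. In (b), the off-diagonal part of the block covariance therefore has norm at most $CL^{-5/2}\le\sigma^2$. This proves (b).

For (c), let $V_n=\Var\xi_n$. Each noise variable occurs in at most $2\ell$ forms, so the noise contributes at most $2\ell\sum_nV_n$ to the left side of \eqref{eq:p}. Since $\overline{u(z)}=u(\bar z)$, the signal part of $\xi_n$ can be written as
\[
\int u\,d\mu_n=\sum_ka_kb_kF_n(t_k),\qquad F_n(t)=\int\psi(z-t)\,d\mu_n(z),
\]
where $\mu_n$ is a complex measure on $|z-n|\le\ell$. The signal part of $V_n$ gives $\sum_k|F_n(t_k)|^2\le CV_n$. The noise part shows that $\mu_n$ has total variation at most $C\sigma^{-1}\sqrt{\ell V_n}$.

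Put $H=\sigma^{-\theta/3}$, fix an integer $q>3/\theta$, and let $\mu_{ni}=\int(z-n)^id\mu_n$. Cauchy's estimates give $|\psi^{(i)}(t)|\le C|t|_N^{-i-1}$ for $i\le q$. For $d=|n-t|_N\ge H$, Taylor's formula yields
\begin{equation}\label{eq:taylor}
\Big|F_n(t)-\sum_{i<q}\mu_{ni}\frac{\psi^{(i)}(n-t)}{i!}\Big|\le\frac{C\ell^{q+1/2}\sqrt{V_n}}{\sigma d^{q+1}}\le\frac{H\sqrt{V_n}}{d^2}.
\end{equation}
Since $H/N\to0$, the functions $H^{i+1}\psi^{(i)}(-Hy)/i!$ converge uniformly on $[1,2]$ to the linearly independent functions $-y^{-i-1}$. The spikes in $[n+H,n+2H]$ have gaps at most $D'$. Summing squares over these spikes and comparing with a Riemann sum, we get
\[
cH\sum_{i<q}|\mu_{ni}|^2H^{-2i-2}\le\sum_k|F_n(t_k)|^2+CV_n/H\le CV_n .
\]
Thus $|\mu_{ni}|\le CH^{i+1/2}\sqrt{V_n}$.

Now write $F_n(t_k)=\mu_{n0}\psi(n-t_k)+r_{nk}$. We bound $\sum_k|\sum_nF_n(t_k)|^2$ in three parts.
\begin{itemize}
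\item The leading terms contribute at most $C\sum_n|\mu_{n0}|^2\le CH\sum_nV_n$, since $\|\bm E\|_{\rm op}\le\sqrt2$ and $|b_k|\ge c$.
\item For each $n$, the terms $r_{nk}$ with $|n-t_k|_N<H$ have squared sum at most $CHV_n$. Each $k$ occurs in at most $2H+1$ of these sums, so they contribute at most $CH^2\sum_nV_n$.
\item By \eqref{eq:taylor} and the bounds on $\mu_{ni}$, the remaining terms satisfy $|r_{nk}|\le CH^{3/2}\sqrt{V_n}\,|n-t_k|_N^{-2}$. By Schur's test, they contribute at most $CH\sum_nV_n$.
\end{itemize}
So \eqref{eq:p} holds with $p=C(H^2+\ell)\le\sigma^{-\theta}$.
\end{proof}

Part (c) is the essential one. Local errors have variance of order at most $\sigma^{2\theta}$, which could not absorb the factor $\sigma^{-2}$ from (a). We will prove the following statement by induction on $j$.
\begin{quote}
$(\mathrm P_j)$: Each link of level $i\le j$ is wrong with probability at most $L_i^{-A}$. Each block of level $1\le i\le j$ is unclean with probability at most $3L_i^{-3}$.
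\end{quote}

\begin{lemma}\label{lem:subg}
Assume $(\mathrm P_j)$. For every deterministic $\bm\phi\in\mathbb C^{MN}$ with $\|\bm\phi\|_\infty\le L_j^{-5}$,
\[
\E\exp\langle\bm\phi,\bm w_j^*-\bm w\rangle\le\exp(C\sigma^\theta\|\bm\phi\|^2).
\]
\end{lemma}
\begin{proof}
Decompose
\[
\bm w^*_j-\bm w=\sigma\bm\zeta+(\bm w_0^*-\tilde{\bm w})+\sum_{i=1}^j(\bm w^*_i-\bm w^*_{i-1}).
\]
Apply H\"older's inequality with exponents $2$, $4$ and $2^{i+2}$. The first factor is $\exp(\sigma^2\|\bm\phi\|^2)$.

For the second factor, $\bm e_n=\bm w_0^*(n)-\tilde{\bm w}(n)$ is an odd function of the vector $G_n$ in Lemma~\ref{lem:dec}(c). We have $\|\bm e_n\|\le CL_0+\|\tilde{\bm w}(n)\|$, so Lemma~\ref{lem:local} gives $\E\|\bm e_n\|^4\le C\sigma^{4\theta}$. Put $p=\sigma^{-\theta}$ and $X=4p\langle\bm\phi(n),\bm e_n\rangle$. Then $X$ is symmetric and $\E e^{2|X|}\le C$. Hence
\[
\E e^X=\E\cosh X\le1+\E[X^2e^{|X|}]\le1+Cp^2\sigma^{2\theta}\|\bm\phi(n)\|^2 .
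\]
By \eqref{eq:cdp}, the second factor is at most $\exp(C\sigma^\theta\|\bm\phi\|^2)$.

For a block $B$ of level $i\ge1$, let $X_B=\langle\bm\phi1_B,\bm w_i^*-\bm w_{i-1}^*\rangle$. It is symmetric and vanishes when $B$ is clean. Therefore
\[
|X_B|\le CL_0L_i\|\bm\phi\|_\infty,\qquad\E X_B^2\le CL_0^2L_i^{-2}\|\bm\phi1_B\|^2 .
\]
With $p=9\sigma^{-2}$ we have $2^{i+2}p|X_B|\le1$. Use $\cosh x\le1+x^2$ for $|x|\le1$, Lemma~\ref{lem:dec}(a) and \eqref{eq:cdp}. The factor of level $i$ is then at most $\exp(C2^iL_0^4L_i^{-2}\|\bm\phi\|^2)$. Finally, $\sum_{i\ge1}2^iL_0^4L_i^{-2}\le\sigma$.
\end{proof}

\subsection{Recovery Guarantee}
Call a function on $I$ \emph{nearly constant} if it is constant outside a set of at most $L_{j+1}/5$ samples.

\begin{lemma}\label{lem:merge}
For a suitable constant $\eta$, statement $(\mathrm P_j)$ implies the following for each $I$, with probability at least $1-L_{j+1}^{-A}/3$. The function $\pi_Ig_j^{-1}$ is nearly constant, and it is constant if no link of level $j$ inside $I$ is wrong.
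\end{lemma}
\begin{proof}
Write $L=L_j$. Let $\mathcal S$ be the set of functions $I\to S_M$ with at most $2R$ jumps, so $|\mathcal S|\le L^C$. We show that each of the following events fails with probability at most $L^{-40A-1}$.
\begin{itemize}
\item[(E1)] The wrong links in $I$ lie in at most $R$ intervals of total length at most $CL^7$.
\item[(E2)] $\|\mathcal H_s\bm w\|\le T/4$ for all inner $s$.
\item[(E3)] Each $\tau\in\mathcal S$ that is not nearly constant has $\|\mathcal H_s(\tau\bm w)\|>2T$ for some inner $s$.
\item[(E4)] $\|\mathcal H_s(\tau(\bm w_j^*-\bm w))\|\le T/4$ for all $\tau\in\mathcal S$ and all inner $s$.
\end{itemize}
We have $|h_r|\le r^{-1/2}$ and $\sum_n|h_r(n)|\le Cr^{1/2}$. The inner product of the sampled $h_r$ and $h_{r'}$ is thus $O(\sqrt{r/r'})$ for $r\le r'$. Since the scales are dyadic,
\begin{equation}\label{eq:H}
\|\mathcal H_s\|_{\rm op}\le C,\qquad\|\mathcal H_s^*\bm v\|_\infty\le CL^{-10}\|\bm v\| .
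\end{equation}

\emph{Event (E1).} Whether a link is wrong depends on at most $6L$ samples, all within $3L$ of it. Consider $A+1$ links at mutual cyclic distances at least $2L^7$. By Lemma~\ref{lem:dec}(b) and \eqref{eq:cdp}, they are all wrong with probability at most $L^{-80(A+1)}$. There are at most $(4L^{40})^{A+1}$ such families. If none of them is entirely wrong, then $A$ arcs of length $4L^7$ cover all wrong links. Each arc meets $I$ in at most two intervals.

\emph{Event (E2).} Compare a coordinate of $\mathcal H_s\bm w$ with the vanishing integral in Lemma~\ref{lem:parity}(a). Replacing $h_r(t)$ by $h_r(\lfloor t\rfloor)$ costs at most $C/r$ in root mean square, by Lemma~\ref{lem:parity}(b). Truncating to $I$ costs at most $Cr^{3/2}L^{-35}$, since $\E|u_m(t+\ii)|^2\le C$. So $\E\|\mathcal H_s\bm w\|^2\le L^{-6}$. Gaussian tails and a union bound give the claim.

\emph{Event (E3).} Fix $\tau\in\mathcal S$ that is not nearly constant. Put $r_i=L^{20+i/(2R)}$. There are fewer than $2R$ gaps between consecutive jumps, so for some $0\le i<2R$ no gap lies in $(r_i,r_{i+1}]$. The jumps then form clusters of diameter at most $2Rr_i$, separated by more than $r_{i+1}$.

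Some cluster contains an inner jump $s$ and has different values of $\tau$ on its two sides. Otherwise $\tau$ would be constant outside $2L^{35}+CL^{21}$ samples. Consequently there are $m,m'$ such that the set $Z=\{n\in I:\tau(n)\text{ moves channel }m'\text{ to position }m\}$ contains all samples in $[s+2Rr_i,s+r_{i+1}]$ and none in $[s-r_{i+1},s-2Rr_i)$.

Let $r$ range over the powers of two in $[r_i^{2/3}r_{i+1}^{1/3},\,r_i^{1/3}r_{i+1}^{2/3}]$. There are $k\ge c\log L$ of them. Let $X_r$ be the $(m,r)$ coordinate of $\mathcal H_s(\tau\bm w)$. The channels are independent, so $\E|X_r|^2$ is at least the contribution of channel $m'$. Since $r_i/r\to0$ and $r/r_{i+1}\to0$, Lemma~\ref{lem:parity}(b) gives
\[
\E|X_r|^2\ge\E\Big|\sum_{n\in Z}h_r(n-s)w_{m'}(n)\Big|^2=\E\Big|\int_0^{r_{i+1}}h_r(t)\,u_{m'}(s+t+\ii)\,dt\Big|^2+o(1).
\]
Consider a spike of channel $m'$ at $s-yr$, with $y\in[1,2]$. Since $N\ge L^{40}$, it enters the last integral with the factor
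\[
\int_0^{r_{i+1}}h_r(t)\,\psi(t+yr+\ii)\,dt=r^{-1/2}\Big(\int_0^\infty\frac{dv}{(v+\ii)^2(v+y)}+o(1)\Big).
\]
The integral on the right has imaginary part
\[
-\int_0^\infty\frac{2v\,dv}{(1+v^2)^2(v+y)}\le-\frac16 .
\]
There are at least $r/D'-1$ such spikes, so $\E|X_r|^2\ge c$.

Viewed in $\mathbb R^{2k}$, the Gaussian vector $(X_r)$ therefore has covariance of trace at least $ck$. By \eqref{eq:H} and Lemma~\ref{lem:parity}(b), this covariance has norm at most $C$. Hence $k'\ge c\log L$ of its eigenvalues exceed a positive constant. Project onto their eigenvectors, and bound the density by its maximum. This gives
\[
\Prob\big(\|(X_r)\|\le2\eta\sqrt{\log L}\big)\le(C\eta)^{k'} .
\]
We fix $\eta$ so small that the sum of these bounds over $\mathcal S$ is at most $L^{-40A-1}$.

\emph{Event (E4).} The target space of $\mathcal H_s$ has real dimension $O(\log L)$, so its unit sphere has a $1/2$-net of size at most $L^C$. For $\bm v$ in the net, let
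\[
\bm\phi=\sigma^{-\theta/2}\sqrt{\log L}\;\tau^{-1}\mathcal H_s^*\bm v .
\]
By \eqref{eq:H}, Lemma~\ref{lem:subg} applies to $\bm\phi$. Markov's inequality gives
\[
\Prob\big(\langle\bm v,\mathcal H_s(\tau(\bm w_j^*-\bm w))\rangle>T/8\big)\le L^{\,C-\eta\sigma^{-\theta/2}/8}.
\]
For small $\sigma$, a union bound over $\bm v$, $\tau$ and $s$ proves the claim.

\emph{Conclusion.} Assume (E1)--(E4). The function $\kappa g_j^{-1}$ jumps only at wrong links. By (E1), it agrees outside $CL^7$ samples with some $\tau_0$ that has at most $R$ jumps. The entries of $\bm w_j^*$ are bounded by $L$, so the exceptional samples change any check by at most $CL^8L^{-10}\le T/4$. For every candidate $\tau$ we have $\tau\tau_0\in\mathcal S$, and (E4) gives
\[
\|\mathcal H_s(\tau\kappa\hat{\bm w}_j)-\mathcal H_s(\tau\tau_0\bm w)\|\le T/2 .
\]
By (E2), the candidate $\tau_0^{-1}$ passes the test. By (E3), $\tau\tau_0$ is nearly constant for every candidate that passes.

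The proof of (E3) used only that $\tau$ is not constant outside $2L^{35}+CL^{21}$ samples. We may therefore take (E3) to apply to every $\tau\in\mathcal S$ that is not constant outside $3L^{35}$ samples. Then $\pi_Ig_j^{-1}$ is constant outside $3L^{35}+CL^7\le L_{j+1}/5$ samples, as required.

If no link is wrong, we can take $\tau_0=\kappa g_j^{-1}$, which is constant. The identity then passes the test and is chosen.
\end{proof}

We can now state the main result.

\begin{theorem}[\textbf{Recovery at Fixed SNR}]\label{thm:main}
Let $M\ge2$, and let $D>2M$, $D'$ and $\delta$ be as in Definition~\ref{def:adm}. There are $\sigma_0,\theta>0$, depending only on these parameters, with the following property. For every $0<\sigma\le\sigma_0$ and every odd $N\ge1/\sigma$, the estimator above satisfies
\[
\nmse(\hat{\bm x},\bm x)\le\sigma^\theta
\]
for all admissible signals. It uses only $\mathcal Y$, $\sigma$ and the parameters. When $\sigma$ and the parameters are fixed, it takes a number of operations polynomial in $N$.
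\end{theorem}
\begin{proof}
Lemma~\ref{lem:local} gives $(\mathrm P_0)$. Assume $(\mathrm P_j)$ with $j<J$, and let $B,B'$ be consecutive blocks of level $j+1$. With probability at least $1-L_{j+1}^{-A}$, the conclusion of Lemma~\ref{lem:merge} holds for $B$, $B'$ and $B\cup B'$. Let $g$ be the prevailing value of $\pi_{B\cup B'}g_j^{-1}$. Then $\pi_{B\cup B'}\pi_B^{-1}=g\,g_{j+1}(B)$ on at least three fifths of $B$, and likewise on $B'$. So the new link is correct.

A block of level $j+1$ contains fewer than $2L_{j+1}$ links of level $j$. Each is wrong with probability at most $L_j^{-A}=L_{j+1}^{-4}$. By Lemma~\ref{lem:merge}, the block is unclean with probability at most $3L_{j+1}^{-3}$. This proves $(\mathrm P_{j+1})$, and hence $(\mathrm P_J)$.

Let $g^*$ be the frame of the first block of level $J$, and fix $n$. Suppose that all links of level $J$ are correct and that all blocks of positive level containing $n$ are clean. Then $g^*\hat{\bm x}(n)=g_0(n)\hat{\bm x}_0(n)$. By Lemma~\ref{lem:local} and $N<L_J^{40}$, the bound $\|g^*\hat{\bm x}(n)-\bm x(n)\|_\infty\le\sigma^\theta$ therefore fails with probability at most
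\[
NL_J^{-A}+\sum_{i\ge1}3L_i^{-3}+\sigma^{A+1}\le C\sigma^{120}.
\]
The entries of $\hat{\bm x}$ are always bounded by $L_0$. Cauchy--Schwarz then gives $\E\|g^*\hat{\bm x}(n)-\bm x(n)\|^2\le C\sigma^{2\theta}$. Sum over $n$, and divide by $\E\|\bm x\|^2=\sum_m|\mathcal T_m|\ge MN/D'$. The result is at most $C\sigma^{2\theta}\le\sigma^\theta$.

Step~1 is a search of fixed size at each sample. Step~2 performs $O(N)$ merges, each with $N^{O(R)}$ candidates.
\end{proof}

Let $\mathcal R_N(\sigma)$ be the minimax value of $\nmse(\hat{\bm x},\bm x^\circ)$ over admissible signals, with randomized estimators allowed. Put $\mathcal R(\sigma)=\limsup_N\mathcal R_N(\sigma)$. The zero estimator shows that $\mathcal R\le1$.

\begin{corollary}[\textbf{Phase Transition}]\label{cor}
There is $\sigma_c\in(0,\infty)$ such that $\mathcal R(\sigma)<1$ for $\sigma<\sigma_c$ and $\mathcal R(\sigma)=1$ for $\sigma>\sigma_c$. Moreover, $\mathcal R(\sigma)\to0$ as $\sigma\to0$.
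\end{corollary}
\begin{proof}
The observer can add noise to the multisets, so $\mathcal R$ is nondecreasing. Taking the contrast is an orthogonal projection that commutes with $S_M$, and $\E\|\bm x^\circ\|^2=(1-1/M)\E\|\bm x\|^2$. Theorem~\ref{thm:main} thus gives $\mathcal R(\sigma)\le2\sigma^\theta$ for $\sigma\le\sigma_0$.

For all large $N$ there is an admissible support of half-integers, with gaps $\lceil D\rceil$ and $\lceil D\rceil+1$. Using it in every channel gives an exchangeable signal. By Theorem~\ref{thm:loss}, $\mathcal R(\sigma)=1$ for $\sigma\ge\sigma_1$.
\end{proof}

The transition is caused by the shuffling. Without it, scalar shrinkage of the observed contrast keeps the error bounded away from $1$ at every fixed $\sigma$.

\begin{remark}
For $M=2$ and a common support, $\mathcal Y$ is equivalent to the pair $\tilde x_1+\tilde x_2$ and $|\tilde x_1-\tilde x_2|$. The sum is independent of the difference and can be simulated. The same transition therefore holds for recovering a single such stream $x$, up to one global sign, from the magnitudes $|x(n)+\sigma\nu(n)|$.
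\end{remark}

\section{Conclusion}\label{sec:concl}
Whether shuffled channels can be followed through a long noisy recording depends on the tail of the sampling kernel. Localized kernels lose the channel identities at every finite SNR. The slowly decaying sidelobes of the ideal LP kernel preserve them above a finite SNR, however long the recording is.

Our constants are far from practical, and the estimator serves to establish the threshold. We have not determined the value of $\sigma_c$ or the best exponent $\theta$. The recovery proof uses centered Gaussian weights and bounded gaps, so positive weights and Poisson firing times remain open. So does the calcium model of \cite{koka}, in which decaying exponentials pass through an ideal LP filter, since neither theorem covers its kernel.

\end{document}
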